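# Parity-Padded Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Duursma's Pluto code protects a fast algorithm for $n\times n$ matrices against $t$ stragglers by hiring $nt$ extra workers. We show that padding the inputs by $\lfloor\sqrt t\rfloor$ rows and columns gives the same protection. Over an infinite field, every bilinear algorithm of type $\langle\ell+a,m,n+b\rangle$, run on suitably padded inputs, computes a product of type $\langle\ell,m,n\rangle$ despite the loss of any $(a+1)(b+1)-1$ workers.

Two consequences hold along sets of sizes $n$ of density one.

(A) Any prescribed number $t=o(n^2)$ of stragglers can be tolerated with $1+o(1)$ times the bilinear rank in workers. Earlier codes achieve this only for $t\le n^{5/4+o(1)}$ and pay a factor of two beyond that.

(B) For $t=\lfloor n^\tau\rfloor$ with $1/4\le\tau\le2$, the number of extra workers drops from $nt$ to $n^{o(1)}\max(n^{9/8}t^{1/2},\,nt^{5/8})$.

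For padding $o(n)$, our straggler count is asymptotically optimal among recipes that must work with every algorithm. A separate construction improves some small cases. For instance, $760$ workers can multiply $9\times9$ matrices so that any $729$ suffice.

## 1. Introduction

A manager who must multiply two very large matrices cuts them into blocks and hands one block product to each of many workers. A fast algorithm such as Strassen's [Str69] keeps the number of workers small. But an optimal algorithm has no product to spare, so one slow worker, a *straggler*, holds up the whole job. The manager must hire more workers, and the question is how many.

Write $\langle\ell,m,n\rangle$ for the product $C=AB$ of an $\ell\times m$ matrix and an $m\times n$ matrix. Let $R\langle\ell,m,n\rangle$ be its bilinear rank, which is the number of workers needed when nobody straggles. Let $W_t\langle\ell,m,n\rangle$ be the number needed when any $t$ workers may straggle. In the square case we write $R(n)$ and $W_t(n)$. Clearly $W_t\ge R+t$.

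### 1.1. Coded matrix multiplication

The oldest remedy, due to Huang and Abraham [HA84], appends parity rows to $A$ and parity columns to $B$. The product then lies in a product code [Eli54]. Lee, Suh, and Ramchandran [LSR17] used this against stragglers. In their setting a missing worker erases one entry of the output, so the minimum distance of the code applies directly.

Later constructions evaluate polynomials [DFHJCG20, YMA20]. The entangled polynomial code (EPC) of Yu, Maddah-Ali, and Avestimehr [YMA20] comes in two versions, which give
$$W_t\langle\ell,m,n\rangle\le \ell mn+m-1+t,\qquad W_t\langle\ell,m,n\rangle\le 2R\langle\ell,m,n\rangle-1+t.\tag{1}$$
The first forgoes fast multiplication. The second doubles its cost.

### 1.2. Beyond the factor of two

Wang and Duursma [WD20] keep the fast algorithm and add checksums of the form $gCh=(gA)(Bh)$, for a row vector $g$ and a column vector $h$. Each checksum occupies $m$ workers and covers one straggler. Their *Pluto code* thus follows the rule
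$$W_t\langle\ell,m,n\rangle\le R\langle\ell,m,n\rangle+mt.\tag{2}$$
They verify the corresponding counts for the first few checksums on the algorithms of Strassen and Laderman, and they study tensor products of the resulting codes. Spiizer [Spi26] recently proved the guarantee for $t$ generic checksums at every recursion depth, again with $mt$ checksum products. Other approaches recompute lost products [BNS20], which our model forbids, or run two fast algorithms side by side [GA22].

To our knowledge, (1) and (2) are the best general bounds to date. The matrix multiplication exponent is now known to satisfy $\omega\le9/4$ [Ope26, ABZ26]. So for square matrices the term $nt$ exceeds $R(n)$ once $t\ge n^{5/4+\varepsilon}$, and from there on the factor of two returns.

### 1.3. Beyond one checksum per straggler

This paper goes back to parity rows and columns and combines them with an arbitrary fast algorithm. The difficulty is that one lost product can now corrupt every entry of the output, so the minimum distance says nothing. We show that a *generic* product code nevertheless corrects as many lost products as it would lost entries. Over an infinite field we obtain the following.

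- **Padding (Theorem 4).** For all dimensions and all $t<(a+1)(b+1)$,
$$W_t\langle\ell,m,n\rangle\le R\langle\ell+a,m,n+b\rangle .$$
- **Its price (Theorem 6).** If $t=o(n^2)$, then $W_t(n)=(1+o(1))R(n)$ along a set of sizes of density one.
- **Padding with backups (Theorem 8).** Along a set of sizes of density one, the exponent of $nt$ in (2) decreases for every $t=\lfloor n^\tau\rfloor$ with $1/4<\tau\le2$. For all sizes, $n^{2+o(1)}$ extra workers cover $n^{3/2}$ stragglers.
- **A converse (Theorem 9).** If the padding is $o(n)$ and there are $o(n^2)$ backups, one inequality bounds every recipe that works with all algorithms. Our codes and Pluto codes both meet it.
- **Small matrices (Proposition 10).** A different combination beats both (1) and (2), evaluated at the best ranks we know, for $9\times9$ and $12\times12$ matrices in explicit ranges of $t$.

Several ingredients are borrowed. The key lemma uses the exchange argument of algebraic shifting [Kal02, BN06], and its evaluation set has the shape found in hyperbolic codes [GH01]. About $\sqrt t$ checks on rows and columns were used in [BGGW23] to detect $t$ wrong *entries* of a product. The idea of computing many checksums by one fast multiplication is the Charon construction in the last appendix of [WD20], where it is tried on one $4\times4$ example.

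### 1.4. Complexity convention

We use the model of [WD20]. Entries of $A$ and $B$ lie in an arbitrary algebra $\mathbb A$ over a field $\mathbb F$. **The field is infinite** unless stated otherwise. Worker $s$ computes one product $S^{(s)}$. Its left factor is an $\mathbb F$-linear combination of entries of $A$, and its right factor is one of entries of $B$. All tasks are fixed in advance, and linear operations are free.

A code *tolerates $t$ erasures* if, whichever $t$ or fewer workers are removed, each entry of $C$ is an $\mathbb F$-linear combination of the remaining products. Its recovery threshold is then at most the number of workers minus $t$. An algorithm of type $\langle\ell,m,n\rangle$ with $r$ products is denoted by $\langle\ell,m,n;r\rangle$.

### 1.5. Organization of the paper

Section 2 rewrites checksums as values of a polynomial. Section 3 constructs the padded code, and Section 4 estimates its price. Section 5 mixes padding with backup workers. Section 6 proves the converse. Section 7 treats small matrices.

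## 2. Fast Multiplication and Its Checksums

Read the $j$th column of $A$ as a polynomial in $x$, and the $j$th row of $B$ as a polynomial in $y$:
$$A_j(x):=\sum_iA_{ij}x^{i-1},\qquad B_j(y):=\sum_kB_{jk}y^{k-1}.$$
Then the entries of $C$ are the coefficients of
$$C(x,y)=\sum_{j=1}^mA_j(x)B_j(y).\tag{3}$$
An algorithm $\langle\ell,m,n;r\rangle$ is an identity
$$C(x,y)=\sum_{s=1}^rS^{(s)}Z_s(x,y),$$
where each $Z_s\in\mathbb F[x,y]$ has degree less than $\ell$ in $x$ and less than $n$ in $y$. For a set $T$ of erased workers, define the *erasure space*
$$E_T:=\operatorname{span}\{Z_s:s\in T\}.$$
We say that a set of points *separates* a space of polynomials if no nonzero member of the space vanishes at all of them. The decoding principle behind Pluto codes can then be stated for any number of variables.

**Lemma 1.** *Let $P=\sum_sS^{(s)}Z_s$, where the $Z_s$ are polynomials over $\mathbb F$. The products outside $T$, together with the values of $P$ on a finite set that separates $E_T$, determine $P$ linearly.*

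*Proof.* The deficit $P-\sum_{s\notin T}S^{(s)}Z_s$ lies in $\mathbb A\otimes E_T$, and its values on the set are known. Evaluation on the set is an injective $\mathbb F$-linear map on $E_T$. Apply a left inverse. ∎

By (3), one value of $C(x,y)$ costs $m$ workers. Buying $t$ values at generic points leads to (2). We also record the second construction of (1) in the form we need.

**Lemma 2** [YMA20, Section VI]**.** *Any $r\ge1$ worker products can be obtained from $2r-1+t$ workers, of whom any $t$ may be erased.*

*Proof.* Interpolate the left factors at $r$ nodes by a polynomial of degree less than $r$, and do the same for the right factors. The workers evaluate the product of the two polynomials at distinct points. Any $2r-1$ values determine that product. ∎

## 3. Checksums That Are Known in Advance

A checksum needs no workers if the manager already knows its value. We arrange for many values to be zero.

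### 3.1. First row and column

Multiply every $A_j(x)$ by $x-\xi$ and every $B_j(y)$ by $y-\eta$. This adds one row to $A$ and one column to $B$. The padded product vanishes on the lines $x=\xi$ and $y=\eta$. Run any algorithm of type $\langle\ell+1,m,n+1\rangle$ on the padded inputs. Decoding can fail only if some nonzero member of $E_T$ vanishes on both lines.

Here is the idea of why this requires four erasures. If such a member exists for generic $(\xi,\eta)$, then one exists for each of the four choices $(\xi_i,\eta_k)$ with $i,k\in\{1,2\}$. On the $2\times2$ grid formed by these choices, each member is nonzero only at the corner opposite to its own. So the four members are independent, and $|T|\ge4$.

The next lemma makes this precise for grids of any size.

### 3.2. The hyperbolic cross

For a grid with $L$ rows and $N$ columns, put
$$H_t:=\{(i,k):1\le i\le L,\ 1\le k\le N,\ ik\le t\}.$$

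**Lemma 3.** *Consider finitely many subspaces of $\mathbb F[x,y]$, each of dimension at most $t$, whose members have degree less than $L$ in $x$ and less than $N$ in $y$. There are nodes $\xi_1,\dots,\xi_L,\eta_1,\dots,\eta_N\in\mathbb F$ such that the points $(\xi_i,\eta_k)$ with $(i,k)\in H_t$ separate every one of these subspaces.*

*Proof.* First treat the nodes as independent indeterminates, and let $\mathbb K$ be the field they generate over $\mathbb F$. Take one subspace, with basis $Q_1,\dots,Q_d$, and define
$$v_{ik}:=\bigl(Q_1(\xi_i,\eta_k),\dots,Q_d(\xi_i,\eta_k)\bigr)\in\mathbb K^d.$$
The basis stays independent over $\mathbb K$, and a polynomial of the given degrees that vanishes on the whole grid is zero. Hence the $LN$ vectors $v_{ik}$ span $\mathbb K^d$.

Order the cells row by row, and from left to right within a row. Call a cell a *pivot* if its vector is not in the $\mathbb K$-span of the vectors of earlier cells. There are exactly $d$ pivots. Suppose $(i,k)$ is not a pivot, and take a relation that expresses $v_{ik}$ through earlier vectors.

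- If $i<L$, apply to the relation the automorphism of $\mathbb K$ that swaps $\xi_i$ and $\xi_{i+1}$. It fixes the vectors in rows above row $i$ and sends $v_{ik'}$ to $v_{i+1,k'}$. So $(i+1,k)$ is not a pivot.
- If $k<N$, apply the automorphism that swaps $\eta_k$ and $\eta_{k+1}$. It permutes the vectors in rows above row $i$, fixes $v_{ik'}$ for $k'<k$, and sends $v_{ik}$ to $v_{i,k+1}$. So $(i,k+1)$ is not a pivot.

Therefore, if $(i,k)$ is a pivot, so is every $(i',k')$ with $i'\le i$ and $k'\le k$. This forces $ik\le d\le t$. Thus all pivots lie in $H_t$.

The determinant of the pivot vectors is a nonzero polynomial in the nodes. Multiply these determinants over all the subspaces, and choose values in $\mathbb F$ at which the product is nonzero. ∎

### 3.3. More rows and columns

We can now prove the main result.

**Theorem 4.** *Let $\ell,m,n\ge1$ and $a,b\ge0$. Every algorithm $\langle\ell+a,m,n+b;r\rangle$ over an infinite field yields a code of type $\langle\ell,m,n\rangle$ that has $r$ workers and tolerates $(a+1)(b+1)-1$ erasures. In particular, for all $n$ and $t$,*
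$$R(n)+t\le W_t(n)\le R\bigl(n+\lfloor\sqrt t\rfloor\bigr).$$

*Proof.* Put $L:=\ell+a$, $N:=n+b$, and $t:=(a+1)(b+1)-1$. The erasure spaces $E_T$ depend on the algorithm but not on its inputs. Apply Lemma 3 to all $E_T$ with $|T|\le t$, and use the resulting nodes to define
$$g(x):=\prod_{i=1}^a(x-\xi_i),\qquad h(y):=\prod_{k=1}^b(y-\eta_k).$$
Run the algorithm on the padded matrices given by
$$\tilde A_j(x):=g(x)A_j(x),\qquad\tilde B_j(y):=B_j(y)h(y).\tag{4}$$
Their product is $\tilde C(x,y)=g(x)C(x,y)h(y)$.

Every cell $(i,k)\in H_t$ has $i\le a$ or $k\le b$, because $ik<(a+1)(b+1)$. So $\tilde C(\xi_i,\eta_k)=0$ on all of $H_t$. By Lemma 1 the manager recovers $\tilde C$ after any $t$ erasures. Dividing by $gh$ is a linear operation and gives $C$.

For the last claim take $a=b=\lfloor\sqrt t\rfloor$, and use that rank is monotone in each dimension. ∎

We call this the *Nix code*, after another moon of Pluto. All of its checksums are zero.

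Remark: Each determinant in Lemma 3 has degree at most $t(L+N)$. Nodes drawn at random from a set of size $t(L+N)/\varepsilon$ therefore handle a given erasure pattern with probability at least $1-\varepsilon$. To handle all patterns at once, a field with more than $t(L+N)\binom rt$ elements suffices.

## 4. The Price of Padding

Theorem 4 is useful when $R(n+a)$ is close to $R(n)$. We do not know that the rank varies smoothly at every size. It cannot jump often, however, because it is nondecreasing and Strassen's algorithm gives $R(2n)\le7R(n)$.

Call $n$ *$\lambda$-regular* if
$$R(n+a)\le R(n)\,e^{\lambda a/n}\qquad\text{for all integers }0\le a\le n.$$
The following is a discrete form of Riesz's rising sun argument.

**Lemma 5.** *For every $\lambda>0$ and every integer $X\ge1$, fewer than $8X/\lambda$ integers in $[X,2X)$ fail to be $\lambda$-regular.*

*Proof.* Let $n_1$ be the least irregular integer in the range, with witness $a_1\ge1$. Let $n_2$ be the least irregular integer in the range with $n_2\ge n_1+a_1$, and so on. The intervals $[n_i,n_i+a_i)$ are disjoint, lie in $[X,4X)$, and cover all irregular integers of the range.

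From $n_i$ to $n_i+a_i$, the function $\ln R$ grows by more than $\lambda a_i/(2X)$. From $X$ to $4X$ it grows by at most $\ln49<4$. Hence $\sum_ia_i<8X/\lambda$. ∎

**Theorem 6.** *Let $\lambda>0$. With fewer than $8X/\lambda$ exceptions, the integers $n\in[X,2X)$ satisfy*
$$W_t(n)\le R(n)\,e^{\lambda\sqrt t/n}\qquad\text{simultaneously for all }t\le n^2 .$$
*Consequently, for every function $t(n)=o(n^2)$ there is a set of natural density one along which $W_{t(n)}(n)/R(n)\to1$.*

*Proof.* The first claim combines Theorem 4 with Lemma 5.

For the second, let $\delta(X):=\sup_{n\ge X}\sqrt{t(n)+1}/n$, which tends to $0$. For each large power of two $X$, apply the first claim with $\lambda=\delta(X)^{-1/2}$. The exceptions form a fraction less than $8\sqrt{\delta(X)}$ of $[X,2X)$. For all other sizes in this range, the ratio lies between $1$ and $e^{\sqrt{\delta(X)}}$. ∎

Remark: The comparison is with the true rank. The theorem therefore stays valid whatever faster algorithms are found.

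## 5. Padding and Backups Together

The cross $H_t$ has two long thin arms and a thick center. Padding supplies an arm at once, however long it is. The center is better left to backup workers, because a thick rectangle of values is itself a matrix product and can be computed fast. We call the combination the *Hydra code*.

### 5.1. Covering the cross

**Proposition 7.** *Let $a,b\ge0$ and $t\ge1$. Put*
$$\rho:=\max\{R\langle i,m,k\rangle:\ a<i\le\ell+a,\ \ b<k\le n+b,\ \ ik\le t\},$$
*with $\rho:=0$ if there is no such cell. Every algorithm $\langle\ell+a,m,n+b;r\rangle$, together with at most $t+2(1+\log_2t)^2\rho$ backup workers, yields a code of type $\langle\ell,m,n\rangle$ that tolerates $t$ erasures.*

*Proof.* Choose nodes by Lemma 3 for all $E_T$ with $|T|\le t$, and pad as in (4). By Lemma 1, it is enough to supply the values $\tilde C(\xi_i,\eta_k)$ on $H_t$. Those with $i\le a$ or $k\le b$ are zero. Call the other cells of $H_t$ *wanted*.

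Cut the grid along the dyadic boxes $[2^\alpha,2^{\alpha+1})\times[2^\beta,2^{\beta+1})$. At most $(1+\log_2t)^2$ boxes meet $H_t$. A box that contains a wanted cell $(i,k)$ has at most $i$ rows and at most $k$ columns. The values on it are
$$\tilde C(\xi_{i'},\eta_{k'})=\sum_{j=1}^m\tilde A_j(\xi_{i'})\,\tilde B_j(\eta_{k'}).$$
They form one matrix product, which takes at most $R\langle i,m,k\rangle\le\rho$ worker products.

Pool these products over all such boxes and protect them by Lemma 2. Whichever $t$ workers are erased, all wanted values remain available. ∎

### 5.2. Exponents

Let $f(\alpha,\beta)$ be the exponent of $R\langle\lceil n^\alpha\rceil,n,\lceil n^\beta\rceil\rangle$, so that $f(1,1)=\omega$. This function is symmetric, nondecreasing, continuous, and convex [LR83]. Rounding exponents up to a fine finite grid shows that
$$R\langle i,n,k\rangle\le n^{f(\log_ni,\ \log_nk)+o(1)}\qquad\text{uniformly for }1\le i,k\le2n.$$
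We use two facts that originate in [Ope26, Uzn26] and are proved over every field in [ABZ26, Theorems 1.1 and 1.2]:
$$\omega\le\tfrac94,\qquad f(\alpha,\beta)=1+\beta\quad\text{if }0\le\alpha\le\beta\le1\text{ and }\alpha\beta\le\beta-\alpha.\tag{5}$$

Let $\mathcal N$ be the set of $n$ that are $(\ln n)$-regular. It has density one by Lemma 5.

**Theorem 8.** *Fix $\tau$ and let $t=\lfloor n^\tau\rfloor$.*

*(i) If $1\le\tau\le2$, then for all $n$,*
$$W_t(n)\le R(n)+n^{2+(\omega-2)\max(0,\,2\tau-3)+o(1)}.$$
*The same number of backups protects any algorithm of type $\langle n,n,n\rangle$ without changing its products.*

*(ii) If $1/4\le\tau\le2$, then for $n\in\mathcal N$,*
$$W_t(n)\le R(n)+n^{o(1)}\max\bigl(n^{9/8}t^{1/2},\ nt^{5/8}\bigr).$$

*Proof.* Write a wanted cell as $(n^\alpha,n^\beta)$, so that $\alpha+\beta\le\tau$.

(i) Apply Proposition 7 with $a=b=0$. Then $\alpha,\beta\le1$. So $(\alpha,\beta)$ is dominated coordinatewise by a point on the segment from $(\tau-1,1)$ to $(1,\tau-1)$. Monotonicity, convexity, and symmetry give $\rho\le n^{f(\tau-1,1)+o(1)}$.

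By (5), $f(\tau-1,1)=2$ for $\tau\le3/2$. For larger $\tau$, interpolate between $f(1/2,1)=2$ and $f(1,1)=\omega$. The additive term $t\le n^2$ is absorbed.

(ii) Apply Proposition 7 with $a=b=\lfloor n^\mu\rfloor$, where
$$\mu:=\max\Bigl(\frac\tau2-\frac18,\ \frac{5\tau}8-\frac14\Bigr)\in\Bigl[0,\frac\tau2\Bigr].$$
The claimed excess over $R(n)$ is $n^{\mu+5/4+o(1)}$, which absorbs $t$. We bound the padding and the backups in turn.

If $a\ln n\le n$, regularity gives $R(n+a)-R(n)\le2(a\ln n/n)R(n)$. Otherwise, since $a\le n$, we have $R(n+a)-R(n)\le6R(n)\le6(a\ln n/n)R(n)$. In both cases the padding costs at most $n^{\mu+5/4+o(1)}$ by (5).

A wanted cell has $\alpha,\beta\ge\mu$. So $(\alpha,\beta)$ is dominated by a point on the segment from $(\mu,\tau-\mu)$ to $(\tau-\mu,\mu)$. It remains to show that $f(\mu,\tau-\mu)\le\mu+5/4$.

- For $\tau\le1$, the two arguments lie in $[0,1]$, differ by $1/4$, and have product at most $\tau^2/4\le1/4$. Hence (5) gives $f(\mu,\tau-\mu)=1+\tau-\mu=\mu+5/4$.
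- For $\tau\ge1$, we have $(\mu,\tau-\mu)=(2-\tau)(\tfrac38,\tfrac58)+(\tau-1)(1,1)$. Convexity and the previous case give
$$f(\mu,\tau-\mu)\le(2-\tau)\tfrac{13}8+(\tau-1)\tfrac94=1+\tfrac{5\tau}8=\mu+\tfrac54 .\qquad∎$$

Remark: We always have $R(n)\ge n^\omega$. So if $\omega>2$, part (i) gives $W_t(n)=(1+o(1))R(n)$ for every fixed $\tau<2$, with no exceptional sizes.

## 6. Limits of Recipes That Work with Every Algorithm

Pluto, Nix, and Hydra follow a common recipe. They encode $A$ and $B$ injectively, run one given algorithm, and add backups. A guarantee that holds for every algorithm holds in particular for the schoolbook one. We bound what is possible there, allowing arbitrary linear encoders and arbitrary backups. Like the linear converse in [YMA20], the proof looks for inputs on which all surviving workers return zero.

**Theorem 9.** *Let $\varphi:\mathbb F^{n\times n}\to\mathbb F^{L\times M}$ and $\psi:\mathbb F^{n\times n}\to\mathbb F^{M\times N}$ be injective linear maps. Define $a,b\ge0$ by $LM=n(n+a)$ and $MN=n(n+b)$. Suppose that the $LMN$ products $\varphi(A)_{ij}\psi(B)_{jk}$, together with $w$ further workers, form a code of type $\langle n,n,n\rangle$ that tolerates $t$ erasures. Then*
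$$\sqrt{(an+w+M)(bn+M)}\ \ge\ \sqrt{t+1}\cdot\frac{n^2-(a+b)n-2w}{N}.$$
*In particular, if $L,M,N=(1+o(1))n$ and $w=o(n^2)$, then*
$$\Bigl(a+1+\frac wn\Bigr)(b+1)\ge(1-o(1))(t+1).\tag{6}$$

*Proof.* Take entries in $\mathbb F$. Let $\mathcal A$ be the space of matrices $A$ on which the left factors of all $w$ backups vanish. Its dimension is at least $n^2-w$. For $1\le j\le M$ define
$$U_j:=\{\text{column }j\text{ of }\varphi(A):\ A\in\mathcal A,\text{ and all earlier columns of }\varphi(A)\text{ vanish}\},$$
$$V_j:=\{\text{row }j\text{ of }\psi(B):\ \text{all later rows of }\psi(B)\text{ vanish}\}.$$
Let $a_j$ and $b_j$ be their codimensions in $\mathbb F^L$ and $\mathbb F^N$. The $U_j$ are the successive quotients of a filtration of $\varphi(\mathcal A)$, and the $V_j$ are those of a filtration of the image of $\psi$. Hence
$$\sum_ja_j\le an+w,\qquad\sum_jb_j=bn.\tag{7}$$

Decoding without erasures gives an identity
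$$\operatorname{tr}(AB)=\sum_{j=1}^MY_j\bigl(\text{column }j\text{ of }\varphi(A),\ \text{row }j\text{ of }\psi(B)\bigr)+(\text{a combination of backups}),\tag{8}$$
where each $Y_j$ is a bilinear form on $\mathbb F^L\times\mathbb F^N$.

Call $j$ *weak* if $(a_j+1)(b_j+1)\le t$, and *strong* otherwise. We claim that $Y_j$ vanishes on $U_j\times V_j$ when $j$ is weak.

A reduced echelon basis of $U_j$ consists of vectors with at most $a_j+1$ nonzero entries. Likewise $V_j$ has a basis of vectors with at most $b_j+1$ nonzero entries. Take basis vectors $u$ and $v$, together with matrices $A\in\mathcal A$ and $B$ that realize them as in the definitions. On this input all backups return zero. So do all schoolbook products whose middle index differs from $j$. At most $(a_j+1)(b_j+1)\le t$ workers return a nonzero value. Erase those workers. Linear decoding then gives $AB=0$, and (8) gives $Y_j(u,v)=0$. The claim follows.

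Thus $Y_j$ has rank at most $a_j+b_j$ for weak $j$, and rank at most $N$ for strong $j$. Each backup is a form of rank at most one, while the form $\operatorname{tr}(AB)$ has rank $n^2$. If $\sigma$ is the number of strong indices, (7) and (8) yield
$$n^2\le(a+b)n+2w+\sigma N.$$
On the other hand, Cauchy–Schwarz and (7) yield
$$\sigma\sqrt{t+1}\le\sum_j\sqrt{(a_j+1)(b_j+1)}\le\sqrt{(an+w+M)(bn+M)}.$$
Eliminating $\sigma$ proves the first inequality. Under the asymptotic hypotheses we have $a,b=o(n)$, and (6) follows. ∎

All three codes meet (6).

- Nix has $w=0$ and $t+1=(a+1)(b+1)$. For $a,b=o(n)$, even its leading constant is optimal.
- Pluto has $a=b=0$ and $w=nt$. For $t=o(n)$, no recipe of this kind improves its leading term without padding.
- In Theorem 8(ii) with $1/4<\tau\le1$, we have $a=b$ and $(a+1)^2=o(t)$. Then (6) demands $w\ge(1-o(1))nt/a=n^{9/8+\tau/2-o(1)}$, which is the exponent that Hydra attains.

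Theorem 9 concerns these recipes only. It is not a lower bound on $W_t(n)$.

## 7. Small Matrices

Padding pays off only when the rank is far below $n^3$. At small sizes there is another way to make checksums cheaper. We place EPC on the outside and a fast algorithm on the inside, and let all inner products share one pool of checksums.

**Proposition 10.** *Given an algorithm $\langle\ell,m,n;r\rangle$ and integers $\ell',m',n'\ge1$, we have*
$$W_t\langle\ell\ell',mm',nn'\rangle\le(\ell'm'n'+m'-1)\,r+mt .$$

*Proof.* Put $K:=\ell'm'n'+m'-1$. Cut $A$ into $\ell\times m$ blocks $A^{[ij]}$ and $B$ into $m\times n$ blocks $B^{[jk]}$, indexed from zero. As in [YMA20], form
$$A(z):=\sum_{i,j}A^{[ij]}z^{j+m'i},\qquad B(z):=\sum_{j,k}B^{[jk]}z^{m'-1-j+\ell'm'k}.$$
The product $A(z)B(z)$ has degree less than $K$. Its coefficient at $z^{m'-1+m'i+\ell'm'k}$ is the $(i,k)$ block of $C$. Read this product as a polynomial $P(x,y,z)$ in the manner of (3).

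Run the algorithm on $A(\zeta_\kappa)$ and $B(\zeta_\kappa)$ at $K$ distinct scalars $\zeta_\kappa$. This takes $Kr$ main workers. If $I_\kappa(z)$ are the Lagrange basis polynomials, then
$$P=\sum_{\kappa,s}S^{(\kappa,s)}Z_s(x,y)I_\kappa(z).$$

Choose $t$ points of $\mathbb F^3$ such that, for every $e\le t$, any $e$ of the points separate the erasure space of any $e$ main workers. This is possible because independent polynomials have a nonzero evaluation determinant at generic points, and there are only finitely many conditions. The value of $P$ at each point is a sum of $m$ products, so hire $m$ backups per point.

If $e$ main workers are erased, then at most $t-e$ backups are, and at least $e$ values survive. Apply Lemma 1. ∎

A straggler now costs $m$ workers, whereas (2) charges $mm'$ for the same product. Table 1 gives two instances in characteristic zero.

| size | inner algorithm | $\langle\ell',m',n'\rangle$ | Proposition 10 | Pluto | EPC | strict gain for |
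|---|---|---|---|---|---|---|
| $9\times9$ | $\langle3,3,3;23\rangle$ [Lad76] | $\langle3,3,3\rangle$ | $667+3t$ | $486+9t$ | $737+t$ | $31\le t\le34$ |
| $12\times12$ | $\langle3,3,6;40\rangle$ [Smi13] | $\langle4,4,2\rangle$ | $1400+3t$ | $1040+12t$ | $1739+t$ | $41\le t\le169$ |

*Table 1. Numbers of workers. The Pluto column uses the smallest ranks we know, $486$ [Per26] and $1040=40\cdot26$ [Smi13, HK71]. The second bound of (1) is larger than the EPC column.*

For $9\times9$ matrices and $t=31$ we get $760$ workers, of whom *any* $729$ suffice. In the configuration highlighted in [WD20], $729$ out of $754$ suffice with empirical frequency $99.8\%$. For $12\times12$ matrices and $t=64$, the count falls from $1803$ to $1592$.

The smallest Pluto code, in contrast, cannot be improved.

**Proposition 11.** $W_1(2)=9$.

*Proof.* Nine workers suffice by [WD20], and at least eight are needed because $R(2)=7$ [Win71]. Suppose eight suffice. Then any seven of them form an optimal algorithm.

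By de Groote [dG78], every such algorithm is equivalent to Strassen's under the symmetries of the matrix multiplication tensor. Hence exactly one of its left factors has a coefficient matrix of rank two. If $k$ of the eight workers have such a factor, summing over the eight subsets of size seven gives $7k=8$, which is impossible. ∎

## 8. Conclusions and Discussion

Pluto codes buy one generic value of the product polynomial for each straggler. Lemma 3 shows that these values may instead be taken on the hyperbolic cross of a grid. There, padding makes entire rows and columns of values vanish, and fast multiplication computes the rest in bulk. Table 2 lists the resulting savings.

| stragglers $t$ | $n^{1/2}$ | $n$ | $n^{5/4}$ | $n^{3/2}$ |
|---|---|---|---|---|
| best of (1) and (2) | $1.5$ | $2$ | $2.25$ | $2.25$ |
| Theorem 8(i), all $n$ | – | $2$ | $2$ | $2$ |
| Theorem 8(ii), $n\in\mathcal N$ | $1.375$ | $1.625$ | $1.78125$ | $1.9375$ |

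*Table 2. Upper bounds on the exponent of $W_t(n)-R(n)$, using $\omega\le9/4$.*

These savings are asymptotic. The nodes are generic rather than explicit, and we have not studied rounding errors or communication.

Two questions remain open. The first is whether the exceptional sizes in Theorem 6 can be removed. This would follow from $R(n+o(n))=(1+o(1))R(n)$. The second is whether the factor of two in (1) can be avoided when $t$ is much larger than $n^2$. Our checksums are all functionals of a padded output with $O(n^2)$ entries, so that range would need checks of a different kind.
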